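\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\real}{\mathbb{R}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\be}{\mathbf{e}}
\newcommand{\rd}{\,\mathrm{d}}
\DeclareMathOperator{\diag}{diag}

\title{Input-normal realizations for arbitrary Hankel singular values:\\
block-diagonal form, its evaluation cost,\\ and a test for diagonal form}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Corbin, Sarkar, Scherpen and Kramer compute input-normal/output-diagonal transformations to degree $d$ for systems with $n$ distinct, nonzero Hankel singular values. Forming their equations takes $O(dn^{d+1})$ operations. We treat arbitrary Hankel singular values, assuming that the energy functions are smooth and that the controllability energy has a positive definite Hessian at the origin. For any grouping of the states that keeps equal Hankel singular values together, we construct an exact local input-normal transformation that separates the observability energy by groups. The condition on the grouping cannot be weakened. If the energy functions are given to degree $d$ by a straight-line program of length $L$, then the Taylor polynomial of the transformation can be evaluated in $d^{O(1)}(nL+n^3)$ exact real operations when every group is a single state, and in at most $n$ times as many otherwise. No coefficient tensors are formed. Finally, we give a necessary and sufficient degree-by-degree test for the existence of a fully diagonal form to degree $d$.
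\end{abstract}

\section{Introduction}\label{sec:intro}
Models used for simulation and control are often both nonlinear and large, and one would like to replace them by reduced-order models (ROMs) with similar input-output behavior. Balanced truncation does this by discarding states that are hard to reach and hard to observe. Moore \cite{Moore} developed the method for linear systems, and Scherpen \cite{Scherpen} carried it over to nonlinear systems by means of controllability and observability energy functions.

The central step is a change of coordinates that turns the controllability energy into a sum of squares and the observability energy into a sum of univariate functions. Fujimoto and Scherpen \cite{FS} proved that this \emph{input-normal/output-diagonal} form exists locally when the linearization is stable, minimal, and has distinct Hankel singular values. In singularity theory, Thom \cite{Thom} classified pairs of holomorphic Morse functions under the corresponding distinctness assumption. Taylor series methods for the transformation were proposed by Fujimoto and Tsubakino \cite{FT} and by Krener \cite{Krener}. Corbin, Sarkar, Scherpen and Kramer \cite{CSSK} derived explicit Kronecker product equations for the Taylor coefficients and proved that they are solvable. Corbin and Kramer \cite{CK} recently built ROMs from those coefficients.

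Two obstacles remain. First, the diagonal forms in \cite{FS,Thom,CSSK,CK} require all singular values to be distinct, including those of the states to be discarded. The experiments in \cite{CSSK} fail on a six-state model with a double Hankel singular value, and on a larger model whose small values crowd together. Second, the last coefficient of a transformation to degree $d$ has $n^d$ entries. The method of \cite{CSSK} solves for it even if the energy functions have a compact description, such as the low-rank one of Balicki and Gugercin \cite{BG}.

This paper addresses both obstacles, locally and under Assumption~\ref{ass} below. Section~\ref{sec:main} constructs a block-diagonal form that needs only gaps \emph{between} groups of Hankel singular values. Section~\ref{sec:existence} shows that this hypothesis is sharp and that the blocks are invariants, and it determines exactly when a fully diagonal form to degree $d$ exists. Section~\ref{sec:flops} shows that the transformation can be evaluated to degree $d$ at a cost polynomial in $n$, $d$, and the length of a program for the energy functions. Section~\ref{sec:examples} gives examples, and Section~\ref{sec:conclusion} concludes.

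\section{Preliminaries}\label{sec:prelim}
Section~\ref{sec:theory} recalls the setting and the result that we improve. Section~\ref{sec:notation} introduces block forms and the model of computation.

\subsection{Nonlinear balancing theory}\label{sec:theory}
Consider the system
\begin{equation}\label{eq:sys}
\dot x=f(x)+g(x)u,\qquad y=h(x),\qquad x\in\real^n,
\end{equation}
with $f(0)=0$ and $h(0)=0$. Its energy functions \cite{Scherpen} are the solutions of
\begin{equation}\label{eq:HJ}
\nabla\cE_c^\top f+\tfrac12|g^\top\nabla\cE_c|^2=0,\qquad
\nabla\cE_o^\top f+\tfrac12|h|^2=0
\end{equation}
that vanish at the origin and make $-(f+gg^\top\nabla\cE_c)$ asymptotically stable. In Taylor expansions, $O_k$ denotes terms of order at least $k$ at the origin. An identity holds \emph{to degree $d$} if it holds up to $O_{d+1}$.

\begin{assumption}\label{ass}
The functions $\cE_c$ and $\cE_o$ are $C^\infty$ near the origin, with
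$\cE_c=\frac12x^\top V_2x+O_3$ and $\cE_o=\frac12x^\top W_2x+O_3$,
where $V_2$ is positive definite and $W_2$ is positive semidefinite.
\end{assumption}

This holds, with analytic energy functions, if \eqref{eq:sys} is analytic and its linearization is controllable and asymptotically stable \cite{Lukes}. Our results use no other property of the two functions. Linear balancing supplies a matrix $T_1$ with
\[
T_1^\top V_2T_1=I,\qquad T_1^\top W_2T_1=\Lambda=\diag(\lambda_1,\dots,\lambda_n),\qquad \lambda_i=\sigma_i^2,
\]
where $\sigma_1\ge\dots\ge\sigma_n\ge0$ are the Hankel singular values.

\begin{theorem}[{\cite[Thms.~2 and 3, Prop.~1]{CSSK}}]\label{thm:old}
If the $\sigma_i$ are distinct and nonzero, then there are matrices $T_k\in\real^{n\times n^k}$ such that $\Phi(z)=\sum_{k=1}^{d-1}T_kz^{\otimes k}$ satisfies
\[
\cE_c(\Phi(z))=\tfrac12|z|^2,\qquad \cE_o(\Phi(z))=\tfrac12\sum_{i=1}^n z_i^2\sigma_i^2(z_i)
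\]
to degree $d$, for univariate functions $\sigma_i^2(\cdot)$. The matrices $T_2,\dots,T_{d-1}$ solve successive linear systems that can be formed in $O(dn^{d+1})$ operations.
\end{theorem}

\subsection{Block forms, programs, and notation}\label{sec:notation}
Partition $\{1,\dots,n\}$ into \emph{clusters} $\cI_1,\dots,\cI_N$ of sizes $n_1,\dots,n_N$. Let $z_{[a]}\in\real^{n_a}$ collect the coordinates of $z$ in $\cI_a$, and let $z_{[a]}'$ collect the others. Let $S_a=\{z:z_{[a]}'=0\}$, and let $P_a$ be the orthogonal projection onto $S_a$.

\begin{definition}[Admissible partition]
A partition is \emph{admissible} if $\sigma_i\ne\sigma_j$ whenever $i$ and $j$ lie in different clusters.
\end{definition}

\begin{definition}[Block form]
A local diffeomorphism $\Phi$ with $\Phi(0)=0$ gives a \emph{block form} if
\begin{equation}\label{eq:block}
\cE_c(\Phi(z))=\tfrac12|z|^2,\qquad
\cE_o(\Phi(z))=\sum_{a=1}^NG_a(z_{[a]})=\tfrac12z^\top\Lambda z+O_3
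\end{equation}
for some functions $G_a$ with $G_a(0)=0$. If every cluster is a singleton, we call this a \emph{diagonal form}.
\end{definition}

A \emph{program} is a fixed sequence of additions, subtractions and multiplications applied to inputs and real constants, that is, a straight-line program. Its \emph{length} is the number of these operations. We count exact real operations and, as in \cite{CSSK}, charge $O(n^3)$ for the factorizations that produce $T_1$.

\begin{definition}[Cost of a germ]
An analytic germ at the origin has \emph{cost $\ell$} if, for every $k\ge2$, a program of length $k^{O(1)}\ell$ that agrees with it to degree $k$ can be written down in $k^{O(1)}\ell$ operations. The germ may have parameters on which each Taylor coefficient depends polynomially. Agreement is then required for all parameter values.
\end{definition}

We always take $\ell$ to be at least the number of inputs and outputs. The following standard rules will be nested only a fixed number of times, so all exponents hidden in $k^{O(1)}$ are absolute constants.

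\begin{lemma}\label{lem:rules}
\begin{enumerate}
\item[(i)] Costs add under arithmetic operations, under composition with a germ that vanishes at the origin, and under substitution of a germ for a parameter.
\item[(ii)] If $\phi$ has cost $\ell$, so does $D\phi(w)v$, with $v$ a parameter. If $\phi$ is scalar, so does $\nabla\phi$.
\item[(iii)] If $\phi$ has cost $\ell$, $P$ and $P'$ are coordinate projections, and $\omega$ is affine, then
$\int_0^1\!\int_0^1\omega(s)\phi(sPw+s'P'w)\rd s\rd s'$ has cost $\ell$.
\item[(iv)] If $\cR(w,v)$ has cost $\ell$, $\cR(0,0)=0$ and $D_v\cR(0,0)=0$, then the solution of $v=\cR(w,v)$ with $v(0)=0$ has cost $\ell$. In particular, a map $w+O_2$ of cost $\ell$ has an inverse of cost $\ell$.
\end{enumerate}
\end{lemma}
\begin{proof}
For (i), concatenate the programs. For (ii), differentiate a program that is correct to degree $k+1$. The product rule gives a directional derivative with a constant-factor increase in length, and the Baur--Strassen theorem \cite{BS} does the same for the full gradient of a scalar output. For (iii), the terms of degree at most $k$ in $w$ have degree at most $k+1$ in each of $s,s'$. Interpolatory quadrature with $(k+2)^2$ nodes integrates them exactly. For (iv), iterate $v_{j+1}=\cR(w,v_j)$ from $v_0=0$. Since $D_v\cR(0,0)=0$, induction gives $v_j-v=O_{j+1}$, so $k$ iterations suffice.
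\end{proof}

\section{Main result: input-normal/output-block-diagonal transformation}\label{sec:main}
The next theorem replaces the distinctness assumption of Theorem~\ref{thm:old} by admissibility, and replaces the coefficient matrices by a program.

\begin{theorem}\label{thm:main}
Let Assumption~\ref{ass} hold, and fix an admissible partition. Let $q$ be the number of indices that lie in clusters of size at least two.
\begin{enumerate}
\item[(a)] There is a $C^\infty$ local diffeomorphism $\Phi(z)=T_1z+O_2$ that gives the block form \eqref{eq:block} exactly near the origin. It is analytic if $\cE_c$ and $\cE_o$ are analytic.
\item[(b)] Let $d\ge2$, and suppose we are given a program of length $L$ that agrees with $(\cE_c,\cE_o)$ to degree $d$. Then in
\[
d^{O(1)}\,(1+q)\,(nL+n^3)
\]
operations one can construct a program, whose length obeys the same bound, for a polynomial $\sum_{k=1}^{d-1}T_kz^{\otimes k}$ that gives a block form to degree $d$.
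\end{enumerate}
\end{theorem}

\begin{remark}
Under the hypothesis of Theorem~\ref{thm:old} we may take singleton clusters, so $q=0$ and the form is diagonal. Extracting $V_2,W_2$ from the program by automatic differentiation and computing $T_1$ takes $O(nL+n^3)$ operations. The bound in (b) is then this cost of \emph{linear} balancing, multiplied by a polynomial in $d$ alone.
\end{remark}

We prove (a) now and (b) in Section~\ref{sec:flops}. Step~3 below uses Moser's path method \cite{Moser} with the $2\times2$ minors of the two gradients. That device, including the invertible matrix relating the minors to monomials, is taken from Thom's treatment of simple eigenvalues \cite{Thom}. He applies it after straightening the $n$ curves on which the gradients are parallel. Steps~1 and~2 supply an explicit replacement for those curves that works for clusters. Step~4 is the usual proof of the Morse lemma.

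\begin{proof}[Proof of Theorem~\ref{thm:main}(a)]
After the linear change of coordinates $T_1$, we may assume $T_1=I$. The index $\nu$ ranges over $\{c,o\}$. Each operation below preserves smoothness and analyticity, and we shrink the neighborhood of the origin as needed.

\medskip\noindent\emph{Step 1: a manifold for each cluster.}
Put $F_\nu(x)=\int_0^1\nabla^2\cE_\nu(sx)\rd s$. Then
\[
\nabla\cE_\nu(x)=F_\nu(x)x,\qquad F_c(0)=I,\qquad F_o(0)=\Lambda .
\]
Fix a cluster $\cI_a$, and list its coordinates first. For $\zeta\in\real^{n_a}$, consider the equations
\begin{equation}\label{eq:HK}
\begin{bmatrix}-K&I\end{bmatrix}
F_\nu\!\left(\begin{bmatrix}\zeta\\H\zeta\end{bmatrix}\right)
\begin{bmatrix}I\\H\end{bmatrix}=0,\qquad \nu=c,o,
\end{equation}
for $H,K\in\real^{(n-n_a)\times n_a}$. At $\zeta=0$ they are linear in $(H,K)$, with entries
\begin{equation}\label{eq:twobytwo}
H_{ji}-K_{ji}=0,\qquad \lambda_jH_{ji}-\lambda_iK_{ji}=0,\qquad i\in\cI_a,\ j\notin\cI_a .
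\end{equation}
Each of these $2\times2$ systems has determinant $\lambda_j-\lambda_i\ne0$. The implicit function theorem gives solutions $H_a(\zeta)$, $K_a(\zeta)$ that vanish at $\zeta=0$. Define
\[
\gamma_a(\zeta)=\begin{bmatrix}\zeta\\H_a(\zeta)\zeta\end{bmatrix},\qquad
Y_a(\zeta)=\begin{bmatrix}I\\K_a(\zeta)\end{bmatrix}.
\]
The kernel of $[-K_a\ \ I]$ is the range of $Y_a$. Multiplying \eqref{eq:HK} on the right by $\zeta$ therefore gives
\begin{equation}\label{eq:range}
\nabla\cE_\nu(\gamma_a(\zeta))\in\operatorname{range}Y_a(\zeta),\qquad\nu=c,o.
\end{equation}

\medskip\noindent\emph{Step 2: straightening.}
Since $Y_a^\top D\gamma_a=I$ at the origin, the matrix $J_a=(Y_a^\top D\gamma_a)^{-1}K_a^\top$ is defined nearby, and $J_a(0)=0$. Set
\[
\Gamma(w)=\sum_a\gamma_a(w_{[a]}),\qquad
\Theta(w)_{[a]}=w_{[a]}+J_a(w_{[a]})\,w_{[a]}',\qquad
\Xi=\Gamma\circ\Theta^{-1}.
\]
All three maps have the form $w+O_2$. The map $\Theta$ fixes every $S_a$ pointwise, so $\Xi(w)=\gamma_a(w_{[a]})$ on $S_a$. For $w\in S_a$ and any vector $v$,
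\[
Y_a^\top D\Gamma(w)v=Y_a^\top D\gamma_a\,v_{[a]}+K_a^\top v_{[a]}'
=(Y_a^\top D\gamma_a)\,(D\Theta(w)v)_{[a]},
\]
where we used that $D\gamma_b(0)$ is the inclusion of $S_b$. It follows that
\begin{equation}\label{eq:kernel}
D\Xi(w)\,S_a^\perp=\ker Y_a(w_{[a]})^\top\qquad\text{for }w\in S_a .
\end{equation}
By \eqref{eq:range} and \eqref{eq:kernel}, the functions $E_\nu=\cE_\nu\circ\Xi$ satisfy
\begin{equation}\label{eq:normal}
\partial_jE_\nu=0\quad\text{on }S_a\qquad\text{whenever }j\notin\cI_a .
\end{equation}

\medskip\noindent\emph{Step 3: removing the coupling.}
For $0\le t\le1$, define
\[
E_\nu^0(w)=\sum_aE_\nu(P_aw),\qquad \rho_\nu=E_\nu-E_\nu^0,\qquad E_\nu^t=E_\nu^0+t\rho_\nu .
\]
The function $\rho_\nu$ is $O_3$ and vanishes on every $S_a$. Since $\nabla E_\nu(0)=0$, the function $E_\nu^0$ satisfies \eqref{eq:normal}, and hence so does each $E^t_\nu$.

Let $\cP$ be the set of pairs $(i,j)$ with $i\in\cI_a$, $j\in\cI_b$ and $a<b$. For such a pair, put $P_{<b}=P_1+\dots+P_{b-1}$ and
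\[
\cD_{ij}[\phi](w)=\int_0^1\!\!\int_0^1(\partial_i\partial_j\phi)(sP_{<b}w+s'P_bw)\rd s\rd s' .
\]
For fixed $b$, the sum of $\cD_{ij}[\phi]w_iw_j$ over the pairs with $j\in\cI_b$ is
\[
\phi(P_{<b}w+P_bw)-\phi(P_{<b}w)-\phi(P_bw)+\phi(0).
\]
Summing over $b$ shows that
\begin{equation}\label{eq:division}
\phi=\sum_{(i,j)\in\cP}\cD_{ij}[\phi]\,w_iw_j\qquad\text{if $\phi$ vanishes on every $S_a$.}
\end{equation}

For $(i,j)\in\cP$, consider the minor
\[
m_{ij}^t=\partial_iE_c^t\,\partial_jE_o^t-\partial_jE_c^t\,\partial_iE_o^t=(\lambda_j-\lambda_i)w_iw_j+O_3 .
\]
No cluster contains both $i$ and $j$, so $m^t_{ij}$ vanishes on every $S_a$ by \eqref{eq:normal}. Let $C(t,w)$ be the $\cP\times\cP$ matrix whose column $(i,j)$ is the vector $\cD[m^t_{ij}](w)$. Then $C(t,0)=\diag(\lambda_j-\lambda_i)$. Thus $C$ is invertible for all $t\in[0,1]$ and all small $w$, and we can solve
\begin{equation}\label{eq:alpha}
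C(t,w)\,\alpha^\nu=\cD[\rho_\nu](w).
\end{equation}
Multiply row $(k,l)$ by $w_kw_l$, sum, and apply \eqref{eq:division} on both sides. This gives $\sum_\cP\alpha_{ij}^\nu m_{ij}^t=\rho_\nu$. Also $\alpha^\nu=O_1$, because $\rho_\nu=O_3$. With $\be_i$ the standard basis vectors, define
\begin{equation}\label{eq:field}
Z^t=-\sum_{(i,j)\in\cP}\Big[\alpha_{ij}^c\big(\partial_jE_o^t\,\be_i-\partial_iE_o^t\,\be_j\big)
+\alpha_{ij}^o\big(\partial_iE_c^t\,\be_j-\partial_jE_c^t\,\be_i\big)\Big].
\end{equation}
The first vector in parentheses has inner product $m_{ij}^t$ with $\nabla E_c^t$ and is orthogonal to $\nabla E_o^t$. The second has the same properties with $c$ and $o$ exchanged. Hence $(\nabla E_\nu^t)^\top Z^t=-\rho_\nu$.

Since $Z^t=O_2$, its flow $\varphi^t$ exists near the origin for $t\in[0,1]$, and $\varphi^t(w)=w+O_2$. Along the flow,
\[
\frac{\mathrm d}{\mathrm dt}E_\nu^t(\varphi^t(w))=\big(\rho_\nu+(\nabla E_\nu^t)^\top Z^t\big)(\varphi^t(w))=0 .
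\]
Therefore $E_\nu(\varphi^1(w))=E^0_\nu(w)=\sum_a\cE_\nu(\gamma_a(w_{[a]}))$ for both values of $\nu$.

\medskip\noindent\emph{Step 4: normalizing each block.}
Taylor's formula gives $\cE_c(\gamma_a(\zeta))=\frac12\zeta^\top M_a(\zeta)\zeta$, where
\[
M_a(\zeta)=2\int_0^1(1-s)\nabla^2(\cE_c\circ\gamma_a)(s\zeta)\rd s
\]
is symmetric and $M_a(0)=I$. Put $\chi_a(\zeta)=M_a(\zeta)^{1/2}\zeta$, and let $\chi$ act by $\chi_a$ on block $a$. Then
\begin{equation}\label{eq:Phi}
\Phi=\Xi\circ\varphi^1\circ\chi^{-1}
\end{equation}
satisfies \eqref{eq:block} with $G_a=\cE_o\circ\gamma_a\circ\chi_a^{-1}$.
\end{proof}

For model reduction, two clusters suffice: the retained states and the discarded ones. The next corollary shows that the truncated model then requires only Step~1. This gives a balance-and-reduce procedure of the kind proposed as future work in \cite{CSSK}.

\begin{corollary}\label{cor:rom}
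Let Assumption~\ref{ass} hold, with coordinates chosen so that $T_1=I$, and let $\sigma_r>\sigma_{r+1}$. Take $\cI_1=\{1,\dots,r\}$ and $\cI_2=\{r+1,\dots,n\}$. Write \eqref{eq:sys} in the coordinates \eqref{eq:Phi}, set $z_{[2]}=0$, and keep the first $r$ equations. In the coordinate $\zeta=\chi_1^{-1}(z_{[1]})$, the resulting local ROM is
\[
Y_1^\top D\gamma_1\,\dot\zeta=Y_1^\top\big(f(\gamma_1)+g(\gamma_1)u\big),\qquad y=h(\gamma_1).
\]
\end{corollary}
\begin{proof}
Here $\cP=\cI_1\times\cI_2$. By \eqref{eq:normal}, $\partial_i\partial_j\rho_\nu=0$ on $S_1$ for $(i,j)\in\cP$. Hence $\cD[\rho_\nu]$, $\alpha^\nu$ and $Z^t$ vanish on $S_1$. By \eqref{eq:field}, each entry of $P_1Z^t$ is a sum of products of two functions that vanish on $S_1$, so $P_1DZ^t=0$ there. Thus $\varphi^1$ fixes $S_1$ pointwise and $P_1D\varphi^1=P_1$ on $S_1$.

For $z\in S_1$ it follows that $\Phi(z)=\gamma_1(\zeta)$ and, by \eqref{eq:kernel}, that $D\Phi(z)S_2=\ker Y_1(\zeta)^\top$. The truncated equations state that $f+gu-D\gamma_1\dot\zeta$ lies in $D\Phi(z)S_2$, which is the claim.
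\end{proof}

\section{Analysis of solvability and scalability}\label{sec:analysis}
Section~\ref{sec:existence} determines how far the decoupling can be taken when Hankel singular values repeat. Section~\ref{sec:flops} proves the operation count in Theorem~\ref{thm:main}.

\subsection{Existence of diagonal forms}\label{sec:existence}
The statements in this subsection hold to a finite degree, so we work with formal power series. The \emph{lowest term} of a nonzero series is its nonzero homogeneous part of least degree. A formal map $\Psi$ is \emph{norm-preserving} if $|\Psi(z)|^2=|z|^2$. A \emph{rotation field} is a formal vector field
\[
X=\sum_{i<j}\theta_{ij}(z)\,\Omega_{ij},\qquad \Omega_{ij}=z_i\partial_j-z_j\partial_i,\qquad\theta_{ij}(0)=0 .
\]
Its formal time-one flow is denoted by $\exp X$.

\begin{lemma}\label{lem:rot}
\begin{enumerate}
\item[(i)] If $X$ is a rotation field, then $\exp X=z+O_2$ is norm-preserving. For every series $E$, the series $E\circ\exp X-E$ and $XE$ are both zero or have the same lowest term.
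\item[(ii)] If $|\Psi(z)|^2=|z|^2$ to degree $d\ge2$, then $Q=D\Psi(0)$ is orthogonal and $\Psi=(\exp X)\circ Q+O_d$ for a rotation field $X$. Consequently $E\circ\Psi=E\circ(\exp X)\circ Q$ to degree $d$ for every $E=O_2$.
\end{enumerate}
\end{lemma}
\begin{proof}
We have $E\circ\exp X=\sum_jX^jE/j!$. The field $X$ annihilates $|z|^2$ and raises the order of every series by at least one. This proves (i).

In (ii), the quadratic terms show that $Q$ is orthogonal, and we may assume $Q=I$. Suppose $|\Psi|^2-|z|^2$ has a lowest term of degree $k>d$. Write it as $2z^\top v(z)$ with $v$ homogeneous of degree $k-1$. Replacing $\Psi$ by $\Psi-v$ removes this term. Repeating this makes $\Psi$ norm-preserving and changes it only by $O_d$.

The logarithm of the automorphism $E\mapsto E\circ\Psi$ is a derivation $X=\sum_iX_i\partial_i$ with $X_i=O_2$ and $\exp X=\Psi$. It annihilates $|z|^2$, so $\sum_iz_iX_i=0$. Differentiating this identity and using Euler's formula, the homogeneous parts of degree $k$ satisfy
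\[
(k+1)X_j=\sum_iz_i(\partial_iX_j-\partial_jX_i).
\]
Thus $X$ is a rotation field.
\end{proof}

\begin{theorem}\label{thm:unique}
\begin{enumerate}
\item[(a)] Under Assumption~\ref{ass}, let $G=\sum_aG_a$ and $\tilde G=\sum_a\tilde G_a$ come from two block forms to degree $d$ for the same admissible partition. Then $\tilde G_a=G_a\circ\psi_a$ to degree $d$, for norm-preserving formal maps $\psi_a$ of $\real^{n_a}$.
\item[(b)] For any $\sigma_1\ge\dots\ge\sigma_n\ge0$, there is a polynomial system with these Hankel singular values that satisfies Assumption~\ref{ass} and has no block form to degree four for any inadmissible partition.
\end{enumerate}
\end{theorem}
\begin{proof}
(a) By Lemma~\ref{lem:rot}, $G\circ(\exp X)\circ Q=\tilde G$ to degree $d$. The quadratic terms give $Q^\top\Lambda Q=\Lambda$, so $Q$ is block diagonal by admissibility. We absorb it into the $\psi_a$ and assume $Q=I$.

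Suppose $\tilde G-G$ has a lowest term $\Delta$ of degree $k\le d$. Then $XG=\Delta+O_{k+1}$. Put
\[
X^0=\sum_a\ \sum_{i<j\text{ in }\cI_a}\theta_{ij}(P_az)\,\Omega_{ij}.
\]
The function $\Omega_{ij}G$ vanishes on $S_a$ unless $i,j\in\cI_a$. Hence
\[
X^0G=\sum_a(XG)\circ P_a=\sum_a\Delta\circ P_a+O_{k+1}=\Delta+O_{k+1}.
\]
The map $\exp X^0$ acts separately on the blocks and preserves the norm of each, and $G\circ\exp X^0=\tilde G$ to degree $k$. Replace $G$ by $G\circ\exp X^0$. It is still related to $\tilde G$, to degree $d$, by a norm-preserving map $z+O_2$, so we can repeat the argument until degree $d$ is reached.

(b) Let $\cI_1,\dots,\cI_N$ be the classes of equal $\sigma_i$. Take $\dot x=-x+\sqrt2\,u$ with $u\in\real^n$, and the outputs $\sqrt2\,\sigma_ix_i$ for $i\le n$ and $2|x_{[a]}|^2$ for $a\le N$. By \eqref{eq:HJ},
\[
\cE_c=\tfrac12|x|^2,\qquad \cE_o=\tfrac12x^\top\Lambda x+\tfrac12\sum_a|x_{[a]}|^4 .
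\]
These block functions are unchanged by norm-preserving maps. By (a), every block form to degree four for $\cI_1,\dots,\cI_N$ contains $z_i^2z_j^2$ for all distinct $i,j$ in the same class.

Suppose a block form to degree four exists for a partition that separates two such indices. Apply Theorem~\ref{thm:main}(a) inside each of its clusters, grouping equal values. The result is a block form for the common refinement of the two partitions. It is therefore a block form for $\cI_1,\dots,\cI_N$ that lacks $z_i^2z_j^2$, a contradiction.
\end{proof}

A particular system with repeated values may nevertheless have a diagonal form. We now characterize when it does. Let $k\ge3$, and suppose a diagonal form to degree $k-1$ has been found. For $k=3$, the matrix $T_1$ provides one. If the degree $k$ part of $\cE_c$ in these coordinates is $z^\top v(z)$, the substitution $z\mapsto z-v(z)$ removes it. We may thus assume
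\begin{equation}\label{eq:stage}
\cE_c=\tfrac12|z|^2+O_{k+1},\qquad \cE_o=G+R+O_{k+1},\qquad G=\sum_{i=1}^nG_i(z_i),
\end{equation}
where each $G_i$ is a polynomial of degree less than $k$ and $R$ is homogeneous of degree $k$.

Put $\mu_i=G_i'(z_i)/z_i$. Call $i$ \emph{flat} if $\mu_i$ is the constant $\lambda_i$, and set $p_i=\infty$ in that case. Otherwise let $c_iz_i^{p_i}$ be the lowest term of $\mu_i-\lambda_i$, so that $1\le p_i\le k-3$. Let $U_\lambda$ be the span of the $\be_i$ with $i$ flat and $\lambda_i=\lambda$. Let $R^{\rm mix}$ be what remains of $R$ after deleting the pure powers and all monomials whose variables belong to a single $U_\lambda$. Finally, let $\cJ$ be the polynomial ideal generated by
\begin{equation}\label{eq:gens}
\begin{aligned}
&z_iz_j&&\text{if }\lambda_i\ne\lambda_j,\\
&z_i^{p_i+1}z_j&&\text{if }\lambda_i=\lambda_j\text{ and }p_i<p_j,\\
&z_iz_j(c_iz_i^{p_i}-c_jz_j^{p_j})&&\text{if }\lambda_i=\lambda_j\text{ and }p_i=p_j<\infty,
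\end{aligned}
\end{equation}
for $i\ne j$. Up to nonzero factors, these are the lowest terms of the nonzero polynomials
\begin{equation}\label{eq:OmegaG}
\Omega_{ij}G=z_iz_j(\mu_j-\mu_i).
\end{equation}

\begin{theorem}\label{thm:test}
Let Assumption~\ref{ass} hold, and take any coordinates in which \eqref{eq:stage} holds. A diagonal form to degree $k$ exists if and only if both of the following are true.
\begin{enumerate}
\item[(C1)] For each $\lambda$, the Hessians of $R|_{U_\lambda}$ at any two points of $U_\lambda$ commute.
\item[(C2)] $R^{\rm mix}\in\cJ$.
\end{enumerate}
\end{theorem}
\begin{proof}
\emph{Sufficiency.}
The generators \eqref{eq:gens} have degree less than $k$. By (C2), $-R^{\rm mix}$ is therefore a combination of the lowest terms of the $\Omega_{ij}G$, with homogeneous coefficients $\theta_{ij}$ of positive degree such that each product has degree $k$. The corresponding rotation field satisfies $X(G+R)=-R^{\rm mix}+O_{k+1}$. By Lemma~\ref{lem:rot}(i), composing with $\exp X$ preserves \eqref{eq:stage} and replaces $R$ by $R-R^{\rm mix}$.

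By (C1), the Hessians of $R|_{U_\lambda}$ are simultaneously diagonal in some orthonormal basis of $U_\lambda$. In that basis $R|_{U_\lambda}$ is a sum of pure powers. Changing to these bases leaves $|z|^2$ and $G$ unchanged, and gives a diagonal form to degree $k$.

\medskip\noindent\emph{Necessity.}
Suppose a diagonal form to degree $k$ exists. By Lemma~\ref{lem:rot}, there is a rotation field $X$ such that
\begin{equation}\label{eq:compare}
G\circ\exp X+R=\tilde G+O_{k+1},\qquad \tilde G(z)=\sum_i\tilde G_i(v_i^\top z),
\end{equation}
where the $v_i$ are orthonormal and the $\tilde G_i$ are univariate polynomials. Let $l$ be the largest integer with $l\le k$ and $\tilde G=G+O_l$. The quadratic parts agree, so $l\ge3$.

Let $G^{<l}$ be the common part of $G$ and $\tilde G$ of degree less than $l$. We call the joint eigenspaces of the commuting matrices $\nabla^2G^{<l}(z)$, $z\in\real^n$, the \emph{pieces}. These matrices are diagonal, and the $i$th diagonal entry depends only on $z_i$. Two entries coincide as functions only if they are the same constant. Hence the pieces are
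\begin{itemize}
\item the axes $\real\be_i$ with $p_i+2<l$, and
\item for each $\lambda$, the span of the $\be_i$ with $\lambda_i=\lambda$ and $p_i+2\ge l$.
\end{itemize}
Each $v_i$ is also a joint eigenvector, so it lies in a piece. Thus $G$ and $\tilde G$ are both sums of functions of the individual pieces.

By \eqref{eq:compare} and Lemma~\ref{lem:rot}(i), we have $XG=\Delta+O_{l+1}$, where $\Delta$ is the degree $l$ part of $\tilde G-G-R$. On a piece of the first kind, each polynomial \eqref{eq:OmegaG} vanishes. On a piece of the second kind, each is $O_l$. Since $\theta_{ij}(0)=0$, the restriction of $XG$ to any piece is $O_{l+1}$. So $\Delta$ vanishes on every piece.

If $l<k$, then $\Delta$ is the degree $l$ part of $\tilde G-G$. It is a sum of homogeneous functions of the individual pieces and vanishes on each, so it is zero. This contradicts the choice of $l$. Hence $l=k$, and the pieces are the nonflat axes and the spaces $U_\lambda$. The form $R$ agrees on each piece with the degree $k$ part of $\tilde G$, which gives (C1). It also follows that this part of $\tilde G$ equals $R-R^{\rm mix}$, so
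\[
XG=-R^{\rm mix}+O_{k+1}.
\]

To obtain (C2), it remains to show that the lowest term of any nonzero series $\sum\theta_{ij}z_iz_j(\mu_j-\mu_i)$ lies in $\cJ$. Sort its monomials by the exact set $A$ of variables that they involve. It suffices to treat each $A$ separately. When $z_iz_j(\mu_j-\mu_i)$ is multiplied by a monomial, all resulting monomials involve the same set of variables. The part belonging to $A$ is therefore $z^A\phi$, where $z^A=\prod_{i\in A}z_i$ and $\phi$ lies in the ideal of formal series generated by the $\mu_j-\mu_i$ with $i,j\in A$. We may assume $\phi\neq0$.

If $\lambda_i$ is not constant on $A$, then $z^A\in\cJ$ and we are done. Otherwise choose $s\in A$ with $p_s$ maximal, and write
\begin{equation}\label{eq:rep}
\phi=\sum_ib_i\,(\mu_i-\mu_s),
\end{equation}
where $i$ runs over the nonflat indices in $A\setminus\{s\}$. The lowest term $\pi_i$ of $\mu_i-\mu_s$ is $c_iz_i^{p_i}$ or $c_iz_i^{p_i}-c_sz_s^{p_s}$, and $z^A\pi_i\in\cJ$. Each $\pi_i/c_i$ is monic in its own variable $z_i$, with coefficients in $\real[z_s]$. So the $\pi_i$ form a regular sequence, and all relations among them are generated by the trivial ones $\pi_j\pi_i-\pi_i\pi_j=0$ \cite[Cor.~17.5]{Eisenbud}.

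If the terms of least degree among the summands of \eqref{eq:rep} cancel, they give such a relation. Subtracting the same combination of trivial relations among the $\mu_i-\mu_s$ leaves $\phi$ unchanged and raises the least order of the summands. That order cannot exceed the order of $\phi$, so the process stops. The lowest term of $\phi$ is then a combination of the $\pi_i$, and the lowest term of $z^A\phi$ lies in $\cJ$.
\end{proof}

\begin{remark}
Apply Theorem~\ref{thm:test} for $k=3,\dots,d$ in turn. Either all tests succeed and the sufficiency proof constructs a diagonal form to degree $d$, or one test fails and no such form exists. Earlier choices never have to be revisited, because the theorem holds in any coordinates satisfying \eqref{eq:stage}. Both tests are finite. Condition (C2) is linear in the coefficients of $R$. Condition (C1) is quadratic and expresses orthogonal decomposability of a symmetric tensor, for which quadratic equations are known \cite{BDHR}.
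\end{remark}

\begin{remark}
If the $\sigma_i$ are distinct, then $\dim U_\lambda\le1$ and $\cJ$ contains every monomial involving two variables. Both tests hold automatically, which recovers the existence statement of Theorem~\ref{thm:old}.
\end{remark}

\subsection{Operation count}\label{sec:flops}
The construction in Section~\ref{sec:main} has four steps, regardless of the degree and of the number of clusters. This is what keeps its cost polynomial.

\begin{proof}[Proof of Theorem~\ref{thm:main}(b)]
Replace $\cE_c,\cE_o$ by the polynomials that the given program computes, and apply part (a) to them. The Taylor polynomial of degree $d-1$ of the resulting $\Phi$ gives a block form to degree $d$ for the original functions. Differentiating the program as in Lemma~\ref{lem:rules}(ii) yields $V_2$ and $W_2$ column by column, so $T_1$ is obtained in $O(nL+n^3)$ operations. After composition with $T_1$, the energies have cost $\ell=L+n^2$. We show that \eqref{eq:Phi} has cost $(1+q)n\ell$. Roman numerals refer to Lemma~\ref{lem:rules}.

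\medskip\noindent\emph{Step 1.}
By (ii) and (iii), a product $F_\nu(x)v$ has cost $\ell$. The left side of \eqref{eq:HK} requires $n_a$ such products and $O(nn_a^2)$ further operations, so it has cost $n_a\ell$. Move the terms containing $F_\nu-F_\nu(0)$ to the right side and invert the $2\times2$ systems \eqref{eq:twobytwo}. This gives a fixed-point equation for $(H,K)$ whose right side vanishes identically at $\zeta=0$. By (iv), $\gamma_a$ and $Y_a$ have cost $n_a\ell$.

\medskip\noindent\emph{Step 2.}
For a parameter $\eta$, the vector $v=J_a\eta$ solves $v=K_a^\top\eta-(Y_a^\top D\gamma_a-I)v$. It has cost $n_a\ell$ by (ii) and (iv). If $n_a=1$, then $Y_a^\top D\gamma_a$ is a scalar, and the same equation gives the whole row $J_a$ at cost $\ell$.

For singleton clusters, $\gamma_a$, $J_a$ and $\cE_\nu\circ\gamma_a$ are univariate. We tabulate their Taylor coefficients once, by running their programs in truncated power series arithmetic. Only a bounded number of differentiations follow, so degree $d+O(1)$ suffices, and all the tables take $d^{O(1)}n\ell$ operations. Using the tables, each of these germs has cost $n$. The larger clusters contribute $\sum n_a\ell=q\ell$. Hence $\Gamma$, $\Theta$, $\Xi$, $E_\nu$, $E_\nu^0$, $\rho_\nu$ and $E_\nu^t$ all have cost
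\[
\ell'=(1+q)\ell .
\]

\medskip\noindent\emph{Step 3: the vector field.}
Suppose a scalar germ $\phi$ has cost $\ell'$. For fixed $j$, all the entries $\cD_{ij}[\phi]$ come from a single integral of $\nabla\partial_j\phi$. By (ii) and (iii), the whole vector $\cD[\phi]$ has cost $n\ell'$.

We never form the matrix $C$. If $\alpha\in\real^\cP$ is a parameter, then
\[
C(t,w)\alpha=\cD\Big[\sum_\cP\alpha_{ij}m_{ij}^t\Big](w).
\]
The function in brackets requires two gradients and $O(n^2)$ further operations, so $C\alpha$ has cost $n\ell'$. With the constant diagonal matrix $C_0=C(t,0)$, equation \eqref{eq:alpha} reads
\[
\alpha^\nu=C_0^{-1}\big(\cD[\rho_\nu]-(C-C_0)\alpha^\nu\big).
\]
The right side vanishes identically at $w=0$, so (iv) applies. Thus $\alpha^\nu$ and $Z^t$ have cost $n\ell'$.

\medskip\noindent\emph{Step 3: the flow.}
Say that a germ has \emph{weight $e$} if it is $O_e$ and its terms of degree $j$ in $w$ have degree at most $j-e$ in $t$. Weights add under products. The functions $E^t_\nu$ have weight 2, their gradients have weight 1, and $C$ and $C^{-1}$ have weight 0. The vector $\cD[\rho_\nu]$ has weight 1. Hence $Z^t$ has weight 2.

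Composing $Z^t$ with a map of weight 1 gives weight 2, and integrating in $t$ then gives weight 1. By Picard iteration, $\varphi^t$ has weight 1. So the part of $Z^t(\varphi^t(w))$ of degree at most $k$ in $w$ is a polynomial of degree at most $k-2$ in $t$.

Take the nodes $t_i=i/k$ for $0\le i\le k$, and let $\beta_{ij}$ be the integral over $[0,t_i]$ of the $j$th Lagrange basis polynomial. The maps $v_i=\varphi^{t_i}(w)$ then satisfy
\begin{equation}\label{eq:colloc}
v_i=w+\sum_{j=0}^k\beta_{ij}Z^{t_j}(v_j),\qquad 0\le i\le k,
\end{equation}
to degree $k$. Since $Z^t=O_2$, each fixed-point iteration of \eqref{eq:colloc}, started from zero, gains one order. Thus $k(k+1)$ evaluations of the vector field give $v_k=\varphi^1$ to degree $k$, and $\varphi^1$ has cost $n\ell'$.

\medskip\noindent\emph{Step 4.}
A product $M_a(\zeta)v$ has cost $n_a\ell$ by (ii) and (iii). To degree $k$,
\[
\chi_a(\zeta)=\sum_{j=0}^{k-1}\binom{1/2}{j}(M_a(\zeta)-I)^j\zeta .
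\]
So $\chi$ has cost $\sum_an_a\ell=n\ell$, and by (iv) so does $\chi^{-1}$.

\medskip
Composing the three maps in \eqref{eq:Phi} and multiplying by $T_1$ shows that $\Phi$ has cost $n\ell'=(1+q)(nL+n^3)$. Finally, run its program on the input $sz$ in the ring $\real[s]/(s^d)$. At an extra factor $O(d^2)$, this produces each of the terms $T_1z,\dots,T_{d-1}z^{\otimes(d-1)}$.
\end{proof}

\begin{remark}
The count for Step~1 also covers Corollary~\ref{cor:rom}. Once $T_1$ is known, $\gamma_1$ to degree $d-1$ and $Y_1$ to degree $d-2$ can be evaluated in $d^{O(1)}r(L+n^2)$ operations. The only spectral gaps by which this computation divides are $\lambda_j-\lambda_i$ with $i\le r<j$.
\end{remark}

\section{Examples}\label{sec:examples}
Both examples use $\dot x=-x+\sqrt2\,u$ with $u\in\real^n$, for which $\cE_c=\frac12|x|^2$. By \eqref{eq:HJ}, a function $\cE_o=O_2$ is the observability energy exactly when $\frac12|h|^2=x^\top\nabla\cE_o$. If $\cE_o$ is analytic with a positive definite quadratic part, the Morse lemma provides such an analytic output $h$.

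\subsection{A two-dimensional example with a double Hankel singular value}
Let
\[
\cE_o=\tfrac12(x_1^2+x_2^2)+\tfrac13(x_1^3+x_2^3)+x_1x_2(ax_1^2+bx_1x_2+cx_2^2),
\qquad(a,b,c)\ne0 .
\]
Here $\sigma_1=\sigma_2=1$, and \eqref{eq:stage} holds with $k=4$ and $\mu_i=1+x_i$. No index is flat, and $\cJ$ is generated by $x_1x_2(x_1-x_2)$. By Theorem~\ref{thm:test}, a diagonal form to degree four exists if and only if
\[
a+b+c=0 .
\]
In that case it is given by the flow of $(ax_1-cx_2)\Omega_{12}$, so the quartic coupling is removed by a \emph{quadratic} correction.

Solving only for the newest coefficient can miss this solution. The choice $T_1=I$, $T_2=0$ satisfies the equations of \cite{CSSK} through degree three. Since $\cE_o-\cE_c=O_3$, no cubic correction changes the quartic part of this difference. The equations for $T_3$ therefore have no solution, even when $a+b+c=0$.

\subsection{An $n$-dimensional example with dense coefficients}
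Take distinct positive $\sigma_i$, an even degree $d\ge4$, and the outputs $\sqrt2\,\sigma_ix_i$ and $\sqrt{2d}\,(x_1+\dots+x_n)^{d/2}$. Then
\[
\cE_o=\tfrac12x^\top\Lambda x+(x_1+\dots+x_n)^d .
\]
Every monomial of degree $d$ occurs, and the last linear system in Theorem~\ref{thm:old} has at least $\binom{n+d-1}{d}$ equations. However, $L=O(n+d)$, so Theorem~\ref{thm:main} evaluates a diagonalizing transformation to degree $d$ in $d^{O(1)}n^3$ operations.

More generally, suppose each coefficient tensor of degree $3,\dots,d$ is given as a sum of at most $\kappa$ rank-one tensors, the format used in \cite{BG}. Then $L=O(n^2+d^2\kappa n)$, and for distinct Hankel singular values the count is $d^{O(1)}(\kappa n^2+n^3)$.

\section{Conclusion}\label{sec:conclusion}
Under Assumption~\ref{ass}, the two energy functions can be separated locally across every gap in the Hankel singular values. Equal values cannot be separated in general, and Theorem~\ref{thm:test} decides, to any finite degree, whether a given system has a fully diagonal form. The block transformation can be evaluated to degree $d$ at a cost polynomial in $n$, $d$, and the length of a program for the energies.

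This count improves on the tensor method when the energies have a short program and values of the transformation are wanted. It gives no gain for unstructured tensors or for listing all entries of the $T_k$, and it does not cover the test of Theorem~\ref{thm:test}. We have not optimized the exponent of $d$, estimated the size of the neighborhood, or studied rounding errors. These questions, and an implementation of the ROM in Corollary~\ref{cor:rom}, are natural next steps.

\end{document}
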